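# Explainable Randomized Voting with Asymptotically Optimal Distortion: Runoffs with Fixed Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ alternatives and unit-sum utilities, the best distortion of a randomized voting rule is $\Theta(\sqrt m)$. The rules known to attain it rest on zero-sum games or linear programs. Ebadian, Filos-Ratsikas, Latifian, and Shah proposed to obtain explainable rules by attaching a simple lottery to a familiar deterministic rule, but both of their families fall short of the optimum by a factor that grows with $m$.

We show that this loss is avoidable. We eliminate alternatives one at a time by positional scores, and then draw the winner using odds, fixed in advance, for each finishing place. Awarding $j^{-3/2}$ points for position $j$ gives distortion below $3\sqrt m$. The best rule of this kind has distortion $(1-o(1))\pi\sqrt{m/3}$, which is below the $2\sqrt m$ guarantee of the stable lottery rule. We also determine, up to absolute constants, the best distortion obtainable from every scoring runoff, and from every number of counts of the ballots.

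## 1 Introduction

A voting rule sees rankings, while the quality of its decision depends on the utilities behind them. *Distortion* [1] measures the resulting worst-case loss in social welfare. Every randomized rule has distortion $\Omega(\sqrt m)$ [2], and the stable lottery rule guarantees $2\sqrt m$ [3]. That rule is defined through an equilibrium of a game over committees [4], which is hard to describe to the people who must accept its outcome.

Ebadian, Filos-Ratsikas, Latifian, and Shah [5] therefore studied two families of rules with short procedural explanations. A *randomized positional scoring rule* draws each alternative with probability proportional to its score. The best such rule has distortion $\Theta(\sqrt{m\log m})$ [2, 6]. A *random committee member rule* draws uniformly from a shortlist of fixed size, and has distortion $\Omega(m^{2/3})$ [5]. These bounds leave open whether the loss comes from explainability or from the choice of families.

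> *Can a classical method of counting points, followed by a lottery announced before the vote, achieve distortion $O(\sqrt m)$?*

We find that it can. Our deterministic step is a *scoring runoff* [7], the procedure behind instant runoff voting and the rules of Baldwin and Coombs. Our random step resembles a sports draft lottery, in that each finishing place carries fixed odds. Drawing uniformly among the top $k$ finishers is a special case. We call the combination a *randomized runoff rule*. One such rule can be explained as follows.

> *"Each ballot gives $1/(j\sqrt j)$ points to its $j$-th favorite option among those still in the race. The option with the fewest points drops out, and we count again, until none is left. An option's chance in the final draw depends only on how long it lasted, according to a table published before the vote."*

With eight options, our table is roughly 21%, 21%, 13%, 11%, 9%, 9%, 8%, 8%.

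Table 1: Distortion of common scoring runoffs, each paired with its best odds. Constants may depend on $\gamma$.

| Points for position $j$ | Distortion |
|---|---|
| Plurality (instant runoff), Borda (Baldwin), veto (Coombs) | $\Theta(m)$ |
| $c$-approval, $1\le c<m$ | $\Theta(\sqrt{cm}+m/c)$ |
| $j^{-\gamma}$, $0<\gamma<1$ | $\Theta(m^{1/(1+\gamma)})$ |
| $j^{-\gamma}$, $\gamma=1$ (harmonic) or $\gamma=2$ | $\Theta(\sqrt{m\log m})$ |
| $j^{-\gamma}$, $1<\gamma<2$ | $\Theta(\sqrt m)$ |
| $j^{-\gamma}$, $\gamma>2$ | $\Theta(m^{1-1/\gamma})$ |

### 1.1 Our Results

**Optimal distortion.** The rule above has distortion less than $3\sqrt m$ (Theorem 1). If the points may depend on how many alternatives remain, the bound improves to $\pi\sqrt{m/3}<1.82\sqrt m$ for every $m$. The constant $\pi/\sqrt3$ is the best possible for randomized runoff rules (Theorem 2).

**All scoring runoffs.** We give a formula for the best distortion obtainable from any scoring runoff, tight up to absolute constants (Theorem 3). It yields Table 1. It also shows that a fixed sequence of points $s_j\downarrow0$ can achieve $O(\sqrt m)$ if and only if both $\sum_j s_j$ and $\sum_j 1/(j^3s_j)$ converge (Theorem 5).

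**Number of counts.** If alternatives are eliminated in batches and the ballots are counted $t$ times, the best distortion is $\Theta\big(\sqrt{m\ln^{(t)}m}\big)$, where $\ln^{(t)}$ is the $t$-fold logarithm (Theorem 6). Two counts already beat every randomized positional scoring rule asymptotically. For $O(\sqrt m)$, it is necessary and sufficient to count $\log^*m-O(1)$ times.

### 1.2 Additional Related Work

**Rules with low distortion.** The closest precedents are due to Boutilier et al. [2] and Ebadian et al. [3]. The former obtain $O(\sqrt m\log^*m)$ by a purpose-built construction in stages, which anticipates the iterated logarithm in Section 4. We borrow their uniform baseline and their use of reciprocal ranks to bound utilities.

The latter obtain $O(\sqrt m)$ with the stable lottery rule and also with the *stable committee rule*. Like our rules, the stable committee rule follows a deterministic step with a simple lottery. However, that step finds an approximately stable committee, obtained by repeatedly rounding stable lotteries [8]. The best lottery for a given profile can be found by linear programming [2, 9]. Our Lemma 1 uses the strategy of counting the welfare of alternatives ranked above the optimum, as in [3, 5]. Our lower bounds use the dichotomous utilities highlighted in [5, 9].

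**Runoffs and simple lotteries.** Scoring runoffs have been studied axiomatically [7, 10]. Distortion has been analyzed for instant runoff under metric preferences [11], and for approval voting with a two-alternative runoff [12]. Cai et al. [13] study lotteries over short lists in the metric setting. We know of no earlier analysis of scoring runoffs followed by fixed odds.

## 2 The Setting

**Basic notation.** Write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$, and $H_k=\sum_{j\le k}1/j$.

**Utilitarian voting.** There are $n$ agents and a set $A=[m]$ of $m\ge2$ alternatives. Agent $i$ has utilities $u_i(a)\ge0$ with $\sum_a u_i(a)=1$. She reports a strict ranking along which $u_i$ is non-increasing. For a lottery $p$ over $A$, let $u_i(p)=\sum_a p(a)u_i(a)$. The social welfare of an alternative or a lottery is $\mathsf{sw}(\cdot)=\sum_i u_i(\cdot)$.

**Distortion.** A voting rule $f$ maps each profile of rankings to a lottery $p$. Its distortion $\mathsf{dist}(f)$ is the supremum of $\max_a\mathsf{sw}(a)/\mathsf{sw}(p)$ over all $n$, all profiles, and all consistent utilities. Since $n$ is unrestricted, we may describe profiles by rational fractions of the agents.

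## 3 Distortion of Randomized Runoff Rules

**Scoring runoffs.** A *scoring system* $\mathbf s$ specifies a vector $s^k_1\ge\dots\ge s^k_k\ge0$ for each $k\in[m]$. When $k$ alternatives remain, each agent gives $s^k_j$ points to her $j$-th favorite among them. The alternative with the lowest total is eliminated and takes *place* $k$. Among tied alternatives, the one with the largest index is eliminated. Our upper bounds hold under any tie-breaking.

**Fixed odds.** An *odds vector* $\vec q$ satisfies $q_1\ge\dots\ge q_m\ge0$ and sums to one. The *randomized runoff rule* $f_{\mathbf s,\vec q}$ selects the alternative in place $k$ with probability $q_k$. Let $\mathsf{dist}^*(\mathbf s)=\inf_{\vec q}\mathsf{dist}(f_{\mathbf s,\vec q})$.

### 3.1 Two Tools for the Analysis

Let $\bar s^k=\frac1k\sum_j s^k_j$. If agent $i$ ranks the alternative that takes place $k$ in position $r_i$ among the $k$ remaining ones, then

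$$\frac1n\sum_i s^k_{r_i}\le\bar s^k, \tag{1}$$

because the lowest total is at most the average total.

**Upper bounds.** An eliminated alternative may still have high welfare, owing to agents who give it few points. But such an agent prefers many survivors to it, and every survivor receives at least the same odds. The first lemma makes this trade precise.

**Lemma 1.** *Fix a baseline $b>0$ and bonuses $w_1\ge\dots\ge w_m\ge0$, and let $W=mb+\sum_k w_k$. Given any finishing order, let $p$ select place $k$ with probability $(b+w_k)/W$. Suppose that $a$ is among the top $k$ finishers, and that agent $i$ ranks it in position $r_i$ among them. If*

$$\frac1n\sum_i\Big(\frac1{r_i}-w_k\Big)^+\le b,$$

*then $\mathsf{sw}(a)\le W\cdot\mathsf{sw}(p)$.*

*Proof.* Agent $i$ values $r_i$ of the top $k$ finishers at $u_i(a)$ or more. Hence $u_i(a)\le1/r_i$ and $Wu_i(p)\ge b+r_iw_ku_i(a)$. It follows that

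$$u_i(a)-Wu_i(p)\le u_i(a)(1-r_iw_k)-b\le(1/r_i-w_k)^+-b.$$

Summing over the agents proves the claim. ∎

**Lower bounds.** Subtracting a constant from a scoring vector does not change the runoff. After normalizing so that $s^k_k=0$, define

$$\alpha_k(j)=\min\{1,\ \bar s^k/s^k_j\}\qquad(j\le k),$$

with $\alpha_k(j)=1$ if $s^k_j=0$. This is the largest fraction of agents that can rank an alternative in position $j$ while its score stays at most the average. Reading $0/0$ as $0$, we have

$$\alpha_k(j)\ge\frac jk\qquad\text{and}\qquad\frac1{\alpha_k(j)}\le1+\frac{s^k_j}{\bar s^k}. \tag{2}$$

A lower bound must eliminate a good alternative early, together with everything its supporters prefer to it. The second lemma does this for an arbitrary scoring system.

**Lemma 2.** *Suppose $\mathsf{dist}(f_{\mathbf s,\vec q})\le D<\infty$. Let $j,h,k$ be positive integers with $j+h\le k\le m$, let $\theta\in(0,\frac12]$ be rational, and put $\alpha=\min\{\theta h/k,\ (1-\theta)\alpha_k(j)\}$. Then*

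$$\alpha\Big(\frac1j-Dq_{k-h-j+1}\Big)\le D\mu$$

*holds in each of the following cases:*

- *(a) $\mu=1/m$;*
- *(b) $\theta(m-k)\ge k$ and $\mu=\frac{2\theta}m+\frac1{m-k}\sum_{\ell=1}^m\min\{q_\ell,\frac1m\}$.*

*Proof.* Call $1,\dots,k-1$ the *core*, let $a^*=k$, and call $k+1,\dots,m$ *dummies*. Fix a rational $\alpha'\in(0,\alpha]$.

*The profile.* Split the agents evenly into $k-1$ types. Type $c$ orders the core as $c,c+1,\dots,k-1,1,\dots,c-1$. Split each type into three groups, of relative sizes $\theta$, $\theta$, and $1-2\theta$.

Choose $\alpha'n$ *supporters* from the first groups of the $h$ types $k-h-j+1,\dots,k-j$. This is possible because $\alpha'\le\theta h/(k-1)$. Supporters insert $a^*$ in position $j$, and all other agents put it directly after the core. The dummies come last. In case (b), each third-group agent then moves one dummy to the top, with all dummies moved equally often.

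*No core alternative leaves while a dummy remains.* By the tie-breaking rule, it suffices to show that each core alternative $c$ scores at least as much as each remaining dummy $d$. This is immediate in case (a).

In case (b), let $s$ be the current scoring vector, and let $\kappa$ be the number of remaining non-dummies. The second group of type $c$ ranks $c$ first and $d$ in position at least $\kappa+1$. At most $n/(m-k)$ agents rank $d$ first, and they rank $c$ in position at most $\kappa+1$. Everyone else prefers $c$ to $d$. So the score of $c$ minus that of $d$ is at least

$$n\Big(\frac\theta{k-1}-\frac1{m-k}\Big)(s_1-s_{\kappa+1})\ge0.$$

*No core alternative leaves before $a^*$.* Suppose that exactly $[k]$ remains, and normalize $s^k_k=0$. The agents outside the first groups are spread evenly over the types and rank $a^*$ last. They give each core alternative at least $(1-\theta)n\bar s^k$ points. The score of $a^*$ is $\alpha'ns^k_j\le(1-\theta)n\bar s^k$, so $a^*$ is eliminated.

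*Core alternative $\ell$ takes place $\ell$.* Suppose that exactly $[\ell]$ remains, with $\ell<k$. Types $1,\dots,\ell$ form all cyclic shifts of $[\ell]$ and give equal totals to its members. Every other type ranks $\ell$ last. So $\ell$ is eliminated.

*The utilities.* Each supporter has utility $1/j$ for each of her top $j$ alternatives. For type $c$, these are $c,\dots,c+j-2$ and $a^*$, each of which has probability at most $q_{k-h-j+1}$. All other agents have utility $1/m$ for everything, with one exception. In case (b), a third-group agent puts all her utility on her top dummy if its probability is below $1/m$.

Non-supporters then contribute at most $n\mu$ to the welfare of the lottery. Since $\mathsf{sw}(a^*)\ge\alpha'n/j$, we obtain $\alpha'/j\le D(\alpha'q_{k-h-j+1}+\mu)$. Now let $\alpha'\to\alpha$. ∎

### 3.2 Rules with Optimal Distortion

We begin with the rule from the introduction.

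**Theorem 1.** *The randomized runoff rule with points $s^k_j=j^{-3/2}$ and odds*

$$q_k\ \propto\ \frac3{2\sqrt m}+\min\Big\{1,\frac m{2k^2}\Big\}$$

*has distortion at most $(\frac32+\sqrt2)\sqrt m<3\sqrt m$.*

*Proof.* Let $b=3/(2\sqrt m)$, $w_k=\min\{1,m/(2k^2)\}$, and $\zeta=\sum_{j\ge1}j^{-3/2}<2.7$. Fix $k$ and put $y=bk/\zeta$. The maximum of $z^2-yz^3$ over $z\ge0$ is $4/(27y^2)$. Taking $z=j^{-1/2}$ gives

$$\frac1j-yj^{-3/2}\le\frac4{27y^2}=\frac{16\zeta^2}{243}\cdot\frac m{k^2}\le\frac m{2k^2}.$$

Thus $(1/j-w_k)^+\le yj^{-3/2}$ for all $j$, the case $w_k=1$ being trivial. By (1), the alternative in place $k$ satisfies

$$\frac1n\sum_i(1/r_i-w_k)^+\le y\zeta/k=b.$$

Lemma 1 therefore applies to every alternative. Finally, $mb=\frac32\sqrt m$ and $\sum_kw_k\le\int_0^\infty\min\{1,m/(2x^2)\}\,dx=\sqrt{2m}$. ∎

We can do better by taking the expression in Lemma 1 itself as the scoring vector. This amounts to harmonic points with a deduction that grows as the field shrinks.

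**Theorem 2.** *For every $m$, some randomized runoff rule has distortion at most $\pi\sqrt{m/3}$. Every randomized runoff rule has distortion at least $(1-o(1))\pi\sqrt{m/3}$, where the $o(1)$ term depends only on $m$.*

*Proof of the upper bound.* The function $F(w)=\sum_{j\ge1}(1/j-w)^+$ is a continuous decreasing bijection from $(0,1]$ to $[0,\infty)$. Its inverse $G$ satisfies

$$\int_0^\infty G(y)\,dy=\int_0^1F(w)\,dw=\sum_{j\ge1}\frac1{2j^2}=\frac{\pi^2}{12}.$$

Set $b=\pi/\sqrt{12m}$, $w_k=G(bk)$, and $s^k_j=(1/j-w_k)^+$, and use the odds of Lemma 1. Then $\bar s^k\le F(w_k)/k=b$, so (1) gives the hypothesis of that lemma. The distortion is at most

$$mb+\sum_{k\ge1}G(bk)\le mb+\frac{\pi^2}{12b}=\pi\sqrt{m/3}.\qquad∎$$

The lower bound is proved in Appendix A.1.

### 3.3 Analyzing Arbitrary Scoring Runoffs

For $D>0$, call a pair $(k,j)$ with $j\le k\le m$ *$D$-exposed* if $\alpha_k(j)/j\ge D/m$. Informally, an alternative eliminated in place $k$ can then collect welfare $Dn/m$ from position $j$ alone. Define

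$$w_\ell(D)=\max\{1/j:\ (k,j)\text{ is }D\text{-exposed for some }k\ge\ell\},$$

with $\max\emptyset=0$, and let

$$\Phi(D)=\sum_{\ell=1}^mw_\ell(D),\qquad\Gamma(\mathbf s)=\inf\{D>0:\Phi(D)\le D\}.$$

The function $\Phi$ is non-increasing and at most $m$. Hence $\Gamma(\mathbf s)\le m$, and for every $D>0$,

$$\min\{D,\Phi(D)\}\le\Gamma(\mathbf s)\le\max\{D,\Phi(D)\}. \tag{3}$$

**Theorem 3.** *Every scoring system satisfies $\Gamma(\mathbf s)/128\le\mathsf{dist}^*(\mathbf s)\le3\Gamma(\mathbf s)$.*

*Proof.* Normalize $s^k_k=0$ for all $k$.

*Upper bound.* Suppose $\Phi(D)\le D$. Use the bonuses $w_k=w_k(D)$ and the baseline $b=2D/m$. If $(k,j)$ is $D$-exposed, then $(1/j-w_k)^+=0$. Otherwise, (2) gives

$$\frac1j<\frac D{m\,\alpha_k(j)}\le\frac Dm\Big(1+\frac{s^k_j}{\bar s^k}\Big).$$

By (1), Lemma 1 applies to every alternative. The distortion is at most $2D+\Phi(D)\le3D$.

*Lower bound.* Suppose $f_{\mathbf s,\vec q}$ has finite distortion $D$, and let $(k,j)$ be $128D$-exposed with $k\ge4$. Then some $j'\le\min\{j,k/4\}$ makes $(k,j')$ a $32D$-exposed pair. Indeed, take $j'=j$ if $j\le k/4$. Otherwise take $j'=1$, since $\alpha_k(1)\ge1/k>1/(4j)\ge32D/m$.

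Apply Lemma 2(a) to $j'$, with $\theta=1/2$ and $h=\lfloor k/4\rfloor\ge k/8$. Here $\alpha\ge\alpha_k(j')/16\ge2j'D/m$ and $k-h-j'+1\ge\lceil k/2\rceil$. Hence

$$Dq_{\lceil k/2\rceil}\ge\frac1{2j'}\ge\frac1{2j}.$$

Since the odds are non-increasing, $w_\ell(128D)\le2Dq_{\lceil\ell/2\rceil}$ for all $\ell\ge4$. Therefore $\Phi(128D)\le3+4D\le128D$. ∎

**Corollary 4.** *The values of $\mathsf{dist}^*$ for the common scoring systems are those in Table 1.*

The easiest systems to explain use the same points in every count. For these, Theorem 3 becomes a convergence test. We may assume that the points tend to zero, by subtracting their limit.

**Theorem 5.** *Let $s_1\ge s_2\ge\cdots$ tend to $0$, with $s_1>0$, and let $s^k_j=s_j$. Put*

$$S=\sum_{j\ge1}s_j,\qquad T=\sum_{j\ge1}\frac1{j^3s_j},$$

*where $1/0=\infty$. Then $\mathsf{dist}^*(\mathbf s)=O(\sqrt m)$ if and only if $S$ and $T$ are both finite. In that case, $\mathsf{dist}^*(\mathbf s)$ is within absolute constant factors of $\sqrt{STm}$ for all sufficiently large $m$.*

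Appendices A.2 and A.3 prove these two results. By Cauchy–Schwarz, $ST\ge(\sum_jj^{-3/2})^2$, with equality exactly when $s_j\propto j^{-3/2}$. This explains the exponent in Theorem 1.

## 4 Runoffs with Few Counts

A procedure may be easier to follow if it has only a few counts. A *$t$-count rule* fixes sizes $m=k_1\ge\dots\ge k_t>k_{t+1}=0$, a scoring vector for each count, and an odds vector. Count $\tau$ orders the $k_\tau$ remaining alternatives by their scores on the restricted rankings, favoring smaller indices in ties. The top $k_{\tau+1}$ advance, and the others take places $k_{\tau+1}+1,\dots,k_\tau$ in that order. The winner is then drawn according to the odds.

The case $t=1$ includes the rules of [5] that draw uniformly among the $k$ highest scorers. Each additional count is worth one more logarithm.

**Theorem 6.** *Let $t\ge1$ and $\ln^{(t)}m\ge1$. Some $t$-count rule has distortion at most $7\sqrt{m\ln^{(t)}m}$. Every $t$-count rule has distortion $\Omega\big(\sqrt{m\ln^{(t)}m}\big)$, with a constant independent of $t$.*

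The proof is in Appendix B. In the upper bound, the total bonuses paid for successive counts are dominated by a geometric series. Thus no factor of $t$ is lost, and $\log^*m-O(1)$ counts give distortion $O(\sqrt m)$.

## 5 Limitations and Future Work

**Explainability.** As in [5], we call a rule explainable when its procedure is short and familiar. We have run no user studies or simulations. Runoffs also give up a property that randomized positional scoring rules enjoy: no strategyproof ordinal rule has distortion $O(\sqrt m)$ [6].

**Efficiency.** The constant $\pi/\sqrt3$ is optimal among randomized runoff rules, and we do not claim that it is optimal among all rules. Our lower bounds assume non-increasing odds and a fixed tie-breaking order. Our upper bounds rely on unit-sum utilities, whereas the stable lottery rule also covers unit-range utilities. It would be interesting to know how much is gained by letting the odds depend on the scores observed during the runoff.

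# Appendix

## A Randomized Runoff Rules

### A.1 The Lower Bound in Theorem 2

Let $m$ be large and let $D=\mathsf{dist}(f_{\mathbf s,\vec q})$. We may assume $D\le2\sqrt m$. Set

$$R=\lfloor m^{0.1}\rfloor,\quad\theta=1/R,\quad h=\lfloor m^{0.4}\rfloor,\quad g=h+R,\quad K=\lfloor m^{3/4}\rfloor.$$

Let $Q=\sum_{\ell\le K}q_\ell$ and $F_R(w)=\sum_{j\le R}(1/j-w)^+$. All error terms below are uniform in $\mathbf s$ and $\vec q$.

*A constraint for each place.* Fix $\ell\in[K-g]$ and let $k=\ell+g$. Since $\theta(m-K)\ge K$, Lemma 2(b) applies to every $j\le R$. Its value of $\mu$ is at most

$$\mu_0=\frac{2\theta}m+\frac{K/m+1-Q}{m-K}=\frac{1-Q+o(1)}m.$$

As $q_{k-h-j+1}\le q_\ell$, the lemma gives

$$\Big(\frac1j-Dq_\ell\Big)^+\le D\mu_0\Big(\frac k{\theta h}+\frac1{(1-\theta)\alpha_k(j)}\Big).$$

By (2), $\sum_{j\le R}1/\alpha_k(j)\le R+k\le(1+R/h)k$. Summing over $j\le R$ therefore yields $F_R(Dq_\ell)\le\eta D\mu_0k$, where

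$$\eta=\frac{R^2}h+\frac{1+R/h}{1-\theta}=1+o(1).$$

With $\beta=\eta D\mu_0+m^{-0.6}$, we have

$$F_R(Dq_\ell)\le\beta(\ell+g)\ \text{ for all }\ell\in[K-g],\qquad m\beta=D(1-Q)+o(\sqrt m). \tag{4}$$

*Adding the constraints.* Fix $w\in(0,1)$, and note that $F_R(w)/\beta\le Rm^{0.6}\le K$. By (4), every positive integer $\ell<F_R(w)/\beta-g$ satisfies $F_R(Dq_\ell)<F_R(w)$, and hence $Dq_\ell>w$. So at least $F_R(w)/\beta-g-1$ indices $\ell\le K$ have $Dq_\ell>w$. Integrating over $w$ gives

$$DQ\ge\frac1\beta\sum_{j\le R}\frac1{2j^2}-g-1.$$

Together with (4) and the AM–GM inequality, this yields

$$D=D(1-Q)+DQ\ge m\beta+\frac{\pi^2/12-o(1)}\beta-o(\sqrt m)\ge(1-o(1))\,\pi\sqrt{m/3}.\qquad∎$$

### A.2 Common Scoring Runoffs

We prove Corollary 4. By Theorem 3, it suffices to estimate $\Gamma$, which we do using (3).

**Borda and veto.** Both have $\alpha_m(1)\ge1/2$. Hence $\Phi(m/2)=m$ and $\Gamma=\Theta(m)$.

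**Approval and plurality.** Under $c$-approval, each of the first $c$ positions earns one point. For $j\le c$ we have $\alpha_k(j)=\min\{1,c/k\}$.

Let $D=\sqrt{cm}$. A pair $(k,j)$ with $j\le c$ is $D$-exposed only if $k\le D$, and $(k,1)$ is $D$-exposed for all such $k$. Thus $\lfloor D\rfloor\le\Phi(D)\le D+m/c$. Also $\alpha_m(c+1)=1$, so $\Phi(m/(c+1))\ge m/(c+1)$. It follows that $\Gamma=\Theta(\sqrt{cm}+m/c)$. Plurality is the case $c=1$.

**Powers.** For any fixed sequence $(s_j)$, let $S_k=\sum_{j\le k}s_j$ and $E_k=S_k-ks_k$. Here and in Appendix A.3, a ratio with denominator zero is read as $\infty$. Then $\alpha_k(j)=\min\{1,E_k/(k(s_j-s_k))\}$, and so

$$\min\Big\{1,\frac{E_k}{ks_j}\Big\}\le\alpha_k(j)\le\min\Big\{1,\frac{S_k}{ks_j}\Big\}. \tag{5}$$

For the second inequality, note that if $S_k<ks_j$, subtracting $ks_k$ from both quantities cannot increase their ratio.

Now let $s_j=j^{-\gamma}$. For $k\ge2$,

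$$E_k\ge(1-2^{-\gamma})S_{\lfloor k/2\rfloor}\ge(1-2^{-\gamma})S_k/3.$$

Thus $\alpha_k(j)=\Theta(\min\{1,j^\gamma S_k/k\})$, which also holds for $k=1$.

If arrays $\alpha,\alpha'$ satisfy $\lambda\alpha'\le\alpha\le\alpha'$ with $0<\lambda\le1$, the corresponding functions satisfy $\Phi'(D/\lambda)\le\Phi(D)\le\Phi'(D)$. Hence $\lambda\Gamma'\le\Gamma\le\Gamma'$. We may therefore replace $\alpha_k(j)$ by $\min\{1,j^\gamma S_k/k\}$. With $x=m/D\ge1$, a pair is then exposed exactly when

$$j\le x\qquad\text{and}\qquad k/S_k\le xj^{\gamma-1}.$$

In each case we exhibit a $D$ with $\Phi(D)=\Theta(D)$.

Suppose $\gamma\le1$. If $(k,j)$ is exposed, then so is $(k,1)$. Hence $\Phi(D)$ is the largest $k\le m$ with $k/S_k\le x$.

- For $\gamma<1$, we have $k/S_k=\Theta(k^\gamma)$. Take $D=m^{1/(1+\gamma)}$, so that $x=D^\gamma$.
- For $\gamma=1$, take $D=\sqrt{m\ln m}$. Then $\Phi(D)=\Theta(x\log x)=\Theta(D)$.

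Suppose $\gamma>1$. Since $S_k=\Theta(1)$, we may also replace $S_k$ by $1$. Then

$$w_k(D)=1\big/\big\lceil(k/x)^{1/(\gamma-1)}\big\rceil\quad\text{for }k\le x\lfloor x\rfloor^{\gamma-1},$$

and $w_k(D)=0$ for larger $k$. In each case below, this cutoff is at most $m$.

- For $1<\gamma<2$, take $D=\sqrt m$. Then $\Phi(D)=\Theta(x)=\Theta(D)$.
- For $\gamma=2$, take $D=\sqrt{m\ln m}$. Then $\Phi(D)=\Theta(x\log x)=\Theta(D)$.
- For $\gamma>2$, take $D=m^{1-1/\gamma}$. Then $\Phi(D)=\Theta(x^{\gamma-1})=\Theta(D)$. ∎

### A.3 Fixed Sequences of Points

We prove Theorem 5. By Theorem 3, it suffices to show that $\Gamma\le2\sqrt{STm}$ and that $\liminf_{m\to\infty}\Gamma/\sqrt m\ge\frac12\sqrt{ST}$, where $ST$ may be infinite. As before, write $x=m/D$.

**Upper bound.** Assume $ST<\infty$. If $(k,j)$ is $D$-exposed, then (5) gives $k\le xS/(js_j)$. Hence $k\le2xS/(rs_r)$ for all $r\in[j,2j)$. Since $1/j\le2\sum_{r=j}^{2j-1}r^{-2}$, we get

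$$w_\ell(D)\le2\sum_{r\ge1}\frac1{r^2}\,\mathbf 1\Big[\ell\le\frac{2xS}{rs_r}\Big].$$

Summing over $\ell$ gives $\Phi(D)\le4STx$. This equals $D$ when $D=2\sqrt{STm}$.

**Lower bound.** Suppose that $\Gamma<C\sqrt m$ for infinitely many $m$. All limits in $m$ are taken along these values. Put $D=C\sqrt m$, so that $\Phi(D)\le D=C^2x$. By monotone convergence, $E_k$ increases to $S$.

First, $S$ is finite. For large $m$ and $k=\lfloor D\rfloor+1$, the pair $(k,1)$ cannot be exposed, since that would give $\Phi(D)\ge k>D$. By (5), $E_k<s_1k/x$. Letting $m\to\infty$ gives $S\le C^2s_1$.

Next, fix an integer $J$. For $j\le J$, let

$$k_j=\big\lfloor x\min\{J,\ S/(2js_j)\}\big\rfloor.$$

For large $m$, we have $j\le k_j\le m$, $j\le x$, and $E_{k_j}\ge S/2$. By (5), $\alpha_{k_j}(j)\ge j/x$, so $(k_j,j)$ is exposed. Because $\sum_{j\ge r}j^{-2}\le2/r$, it follows that

$$w_\ell(D)\ge\frac12\sum_{j\le J:\ k_j\ge\ell}\frac1{j^2},\qquad\text{and hence}\qquad C^2x\ge\Phi(D)\ge\frac12\sum_{j\le J}\frac{k_j}{j^2}.$$

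Divide by $x$, let $m\to\infty$, and then let $J\to\infty$. The result is $C^2\ge ST/4$. ∎

## B Runoffs with Few Counts

We prove Theorem 6. Write $L_0=m$ and $L_\tau=\ln L_{\tau-1}$, so that $L_t\ge1$.

### B.1 Upper Bound

Let $b=\sqrt{L_t/m}\le1$. Put $\kappa_1=m$ and $\kappa_{\tau+1}=\min\{m,\lfloor3L_\tau/b\rfloor\}$ for $\tau\in[t]$.

Count $\tau\in[t]$ has $k_\tau=\kappa_\tau$ alternatives and awards $(1/j-L_{\tau-1}^{-2})^+$ points for position $j$. In this count, each agent awards at most $1+\ln(L_{\tau-1}^2)\le3L_\tau$ points in total. Use the odds of Lemma 1, with baseline $b$ and bonuses

$$w_k=\mathbf 1[k\le\kappa_{t+1}]+\sum_{\tau=1}^tL_{\tau-1}^{-2}\,\mathbf 1[k\le\kappa_\tau].$$

Consider the alternative in place $\ell$. If $\ell\le\kappa_{t+1}$, then $w_\ell\ge1$, and Lemma 1 applies with $k=\ell$.

Otherwise $\kappa_{\tau+1}<\ell\le\kappa_\tau$ for some $\tau\in[t]$, and so $\ell>3L_\tau/b$. The alternative had the $\ell$-th highest score in count $\tau$, so that score was at most $3L_\tau n/\ell\le bn$. The participants in this count are exactly the top $\kappa_\tau$ finishers, and $w_{\kappa_\tau}\ge L_{\tau-1}^{-2}$. Thus Lemma 1 applies with $k=\kappa_\tau$.

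For all $\tau\in[t+1]$ we have $\kappa_\tau\le3L_{\tau-1}/b$. Also $L_{\tau-1}=e^{L_\tau}\ge eL_\tau$ for $\tau\in[t]$, which gives $\sum_{\tau\le t}1/L_{\tau-1}<1$. The distortion is therefore at most

$$mb+\frac{3L_t}b+\frac3b\sum_{\tau=1}^t\frac1{L_{\tau-1}}\le mb+\frac{6L_t}b=7\sqrt{mL_t}.\qquad∎$$

### B.2 Lower Bound

Let $f$ be a $t$-count rule with finite distortion, and put $D=\lceil\max\{\mathsf{dist}(f),\sqrt m\}\rceil$. Every voting rule has distortion $\Omega(\sqrt m)$ [2], so $D=O(\mathsf{dist}(f))$. Let

$$z=64D^2/m\ge64,\qquad y_\tau=\max\{1,k_\tau/(4D)\}.$$

We claim that

$$\ln y_\tau\le zy_{\tau+1}\qquad\text{for all }\tau\in[t]. \tag{6}$$

Write $k=k_\tau$ and $K=4Dy_{\tau+1}=\max\{4D,k_{\tau+1}\}$. If $k\le K$, then $y_\tau\le y_{\tau+1}$ and (6) holds. So assume $k>K$. Let $s$ be the scoring vector of count $\tau$, normalized so that $s_k=0$. Put $Z=s_1+\dots+s_K$ and $R=\min\{K,\lfloor y_\tau\rfloor\}$.

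*The profile.* Fix $j\le R$ and a rational $\alpha\in(0,\frac12]$ with $\alpha s_j\le Z/(2K)$. Every agent ranks $k+1,\dots,m$ last, so count $\tau$ is held on $[k]$.

An $\alpha$ fraction of the agents are supporters and rank $a^*=k$ in position $j$. The sets they rank above $a^*$ are spread evenly over all $(j-1)$-subsets of $[k-1]$. The remaining agents rank $a^*$ in position $k$. They rank $[K]$ on top, and are spread evenly over its cyclic shifts.

Each member of $[K]$ scores at least $nZ/(2K)$, which is at least the score of $a^*$. So $a^*$ is ordered behind all of them and takes a place beyond $K$. Its probability is at most $1/K\le1/(4D)$. Averaged over the supporters, the total probability of the alternatives ranked above $a^*$ is at most

$$\frac{j-1}{k-1}\le\frac jk\le\frac1{4D}.$$

*The utilities.* Give each supporter utility $1/j$ for each of her top $j$ alternatives, and give everyone else uniform utilities. Then

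$$\frac\alpha j\le D\Big(\frac\alpha{2Dj}+\frac1m\Big),\qquad\text{that is,}\qquad\frac1j\le\frac{2D}{m\alpha}.$$

Letting $\alpha$ approach its largest allowed value, and reading $0/0$ as $0$, we obtain

$$\frac1j\le\frac{2D}m\Big(2+\frac{2Ks_j}Z\Big).$$

Summing over $j\le R\le K$ gives $H_R\le8KD/m=\frac12zy_{\tau+1}$. On the other hand, $K\ge\sqrt m\ge\sqrt{y_\tau}$, so $H_R\ge\ln(R+1)\ge\frac12\ln y_\tau$. This proves (6).

*Iterating.* Let $v_\tau=4zy_\tau$. Since $\ln(4z)\le z$, inequality (6) gives $2\ln v_\tau\le v_{\tau+1}$. Moreover, $v_1\ge64D\ge\sqrt m$. Hence $v_2\ge L_1$, and by induction $v_{t+1}\ge L_t$. As $y_{t+1}=1$, this says that $256D^2/m\ge L_t$. Therefore $\mathsf{dist}(f)=\Omega(\sqrt{mL_t})$. ∎
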